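# Hidden attractors and dynamical universality of Dual congestion control schemes with many delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fluid model of a Dual congestion control algorithm on a single link, shared by finitely many users who differ only in their round-trip times. Earlier work with two delays asks which notion of fairness keeps the non-linear dynamics benign, and favors Proportional fairness. We prove that, when the number of users and their delays are unrestricted, the Proportionally fair, TCP fair and Delay dual algorithms are all dynamically universal. Given a smooth flow on a closed manifold $M$ and any $K>1$, one can choose the delays, the gain and the capacity with two properties. The equilibrium is locally stable at every gain up to $K$ times the operating gain. At the operating gain, there is also an attracting invariant manifold $S^1\times M$, on which a fast oscillation is slowly modulated by the given flow, to any prescribed $C^1$ accuracy. In particular, chaos, or any number of stable limit cycles, can coexist with the stable equilibrium. These attractors are small. For Proportional and TCP fairness, we also construct stable limit cycles of arbitrarily large amplitude, again with any prescribed gain margin. Among smooth algorithms whose demand is a function of the price times a function of the delay, universality holds at some equilibrium price unless the price update makes the dynamics of the rates exactly linear.

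## 1. Introduction

A feedback loop with time delays is usually designed through its linearization, with a gain margin left as protection against what the linearization omits. Internet congestion control is a demanding test of this practice, because the designer does not choose the delays. They are the round-trip times of whichever users share a link.

This paper concerns the Dual algorithms, in which a link adjusts a price and the users respond through a demand function [2, 3]. The demand function encodes a notion of fairness. Different notions give different non-linear equations, so one may hope to choose among them by their non-linear behavior.

With one delay, that behavior is mild. Raina [4] showed that the Proportionally fair, TCP fair and Delay dual algorithms all lose stability through a super-critical Hopf bifurcation. The first two reduce to Wright's equation, for which local stability implies global stability, by the theorem of van den Berg and Jaquette [5]. With two delays, Abuthahir and Raina [1] found numerical evidence of sub-critical bifurcations for the TCP fair and Delay dual algorithms. Their normal form calculation indicated that Proportional fairness stays super-critical, and they recommended it for that reason. For many delays, a sufficient condition for global stability of an equivalent equation is given in [6]. This leaves a basic question: does any notion of fairness keep a locally stable link well behaved, whatever the delays?

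We show that none of the three does, and that the failure goes well beyond sub-criticality.

- **Universality (Theorem 1).** Fix an algorithm whose quadratic coefficient at the equilibrium price, viewed as a function of the delay, is not identically zero and has a finite limit for long delays. All three algorithms qualify. Then any smooth flow on a closed manifold occurs, approximately and alongside a fast rotation, on an attracting invariant manifold of some single-link network. The equilibrium of that network has any prescribed gain margin.
- **The exceptions (Corollary 2).** For separable demand functions, local stability implies convergence of all positive solutions, in every single-link network, exactly when the price update linearizes the rate dynamics.
- **Large oscillations (Theorem 2).** The Fair dual algorithms, including the Proportionally fair one, can have stable limit cycles of arbitrarily large amplitude with any prescribed gain margin.

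The Fair dual is Hutchinson's logistic equation with several delays and positive coefficients, so both theorems apply to that equation. Our constructions give no bound on the number of users or on the spread of their delays.

The closest mathematical work is on realizing vector fields and normal forms in delay equations [7, 8, 9]. There the non-linearity is chosen to fit the target. Critical eigenvalues are realized in [10], with coefficients of either sign. In [11], a scalar delay equation emulates a network by means of externally modulated coefficients. Attractors coexisting with an equilibrium that is stable over a range of gains are known from counterexamples to the Kalman conjecture [12, 13], for particular or specially constructed non-linearities. Here the non-linearity is given in advance, the equation is scalar and autonomous, and every term is a negative feedback.

Two ideas in the proof are borrowed. One is to realize vector fields on slow manifolds of quadratic systems, as in the work of Vakulenko [14]. The other is the classical Hamiltonian lift of a vector field, which Tao [15] used in a universality problem.

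Section 2 describes the models. Section 3 shows how to shape the Nyquist curve by choosing the users. Section 4 proves universality at a resonant multiple Hopf point, and Section 5 constructs large limit cycles. Section 6 summarizes. The Appendix analyzes the resonant normal form.

## 2. Models

### 2.1 Dual algorithms with many delays

An *algorithm* is a pair of smooth positive functions $g(p)$ and $\mathcal D(p,\tau)$, defined for $p,\tau>0$, with $\mathcal D_p<0$. A *network* consists of round-trip times $\tau_1,\dots,\tau_N>0$ (repetitions allowed), a capacity $C$ and a gain $\kappa>0$. The price obeys

$$
\dot p(t)=\eta\kappa\,g(p(t))\Big(\sum_{r=1}^N\mathcal D\big(p(t-\tau_r),\tau_r\big)-C\Big).\tag{1}
$$

As in [1, 4], $\eta>0$ is an exogenous multiplier of the gain. Its operating value is $\eta=1$. We fix $p^*>0$ and take $C=\sum_r\mathcal D(p^*,\tau_r)$, so that $p^*$ is the unique positive equilibrium.

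Put $y=\int_{p^*}^p dq/g(q)$ and $a(\tau)=-g(p^*)\mathcal D_p(p^*,\tau)$. Let $\mu$ be the measure to which user $r$ contributes mass $\kappa a(\tau_r)$ at $\tau_r$. Then (1) becomes

$$
\dot y(t)=-\eta\int f\big(y(t-\tau),\tau\big)\,d\mu(\tau),\qquad f(y,\tau)=y+b(\tau)y^2+O(y^3),\tag{2}
$$

where

$$
f(y,\tau)=\frac{\mathcal D(p^*,\tau)-\mathcal D(p,\tau)}{a(\tau)},\qquad b(\tau)=\frac{(g\mathcal D_p)_p}{2\mathcal D_p}(p^*,\tau).
$$

Our hypothesis on the algorithm at $p^*$ is:

> **(H)** The function $b$ is not identically zero, and has a finite limit $b_\infty$ as $\tau\to\infty$.

A *delay measure* is a non-zero positive measure on a finite subset of $(0,\infty)$. Every delay measure can be approximated by those of networks, with the same support. Indeed, take $\kappa$ small and give round-trip time $\tau$ to $\lceil\mu(\{\tau\})/(\kappa a(\tau))\rceil$ users. It is therefore enough to construct delay measures whose properties survive small changes of the masses.

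### 2.2 Proportional and TCP fairness

The Fair dual has $g(p)=p$ and $\mathcal D=(w(\tau)/p)^{1/\alpha}$. Proportional fairness is $\alpha=w=1$, and TCP fairness is $\alpha=2$, $w=\tau^{-2}$. Here $b=-1/(2\alpha)$, so (H) holds.

Write $x_r=\mathcal D(p,\tau_r)$. After rescaling $y$ to $y=\log(x_r/x_r^*)$, which does not depend on $r$, equation (2) reads

$$
\dot y(t)=-\eta\int\big(e^{y(t-\tau)}-1\big)\,d\mu(\tau).\tag{3}
$$

User $r$ contributes mass $\kappa x_r^*/\alpha$. A change of $C$ can be absorbed in $\kappa$, so our results for the Fair dual hold at any capacity.

### 2.3 Delay dual

Here $g=1$ and $\mathcal D=D_{max}e^{-\alpha_sp/\tau}$. Thus $b(\tau)=-\alpha_s/(2\tau)$, and (H) holds with $b_\infty=0$.

## 3. Local stability analysis

For a delay measure $\mu$, define

$$
L(s)=\int e^{-s\tau}d\mu(\tau),\qquad G(s)=\frac{L(s)}s .
$$

The characteristic equation of (2) is $s+\eta L(s)=0$. We call the equilibrium *locally stable* if all roots have negative real part. It has *gain margin $K$* if it is locally stable for every $\eta\in(0,K]$.

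**Lemma 1.** *Suppose that*

$$
G(i\omega)\notin(-\infty,-1/K]\quad\text{for all }\omega>0.\tag{4}
$$

*Then the equilibrium has gain margin $K$. Condition (4) survives small changes of the masses.*

*Proof.* A root with $\operatorname{Re}s\ge0$ satisfies $|s|\le\eta L(0)$. Since $\operatorname{Re}L>0$ near $0$, there is no such root for small $\eta$. As $\eta$ increases to $K$, a root could enter only through the imaginary axis. This is excluded by (4) and $L(0)>0$.

Locally uniformly in the masses, $\operatorname{Im}G(i\omega)<0$ for small $\omega$, and $|G(i\omega)|<1/K$ for large $\omega$. The last claim follows by compactness. ∎

The next lemma inserts prescribed narrow resonances into $G$ while keeping $\mu$ positive. Its data are:

- a number $K>1$ and a delay measure $\mu_0$;
- a continuous function $b$ on $(0,\infty)$ with a finite limit $b_\infty$;
- a finite set $J$ of positive integers, and strictly proper complex rational functions $E_k(\sigma)$, $k\in J$, with all poles in $\operatorname{Re}\sigma<-\beta<0$.

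We write $\pm J=J\cup(-J)$ and $E_{-k}(\sigma)=\overline{E_k(\bar\sigma)}$.

**Lemma 2.** *For every small $\delta>0$ there are $\gamma\in(0,\delta^2]$ and a delay measure $\mu\ge\delta\mu_0$ with the following properties. The constants $\Lambda,r_0>0$ and all implied constants are independent of $\delta$.*

*(a) For $\operatorname{Re}s\ge-\beta\gamma/2$ and $|s|\ge\delta$,*
$$
G(s)=\sum_{k\in\pm J}E_k\Big(\frac{s-ik}\gamma\Big)+O\Big(\delta+\frac\delta{|s|}\Big).
$$

*(b) $G(ik)=E_k(0)$ and $\gamma G'(ik)=E_k'(0)$ for $k\in J$.*

*(c) $\operatorname{Re}L(s)\ge r_0\delta$ if $\operatorname{Re}s\ge0$ and $|s|\le r_0$. As $\delta\to0$, $L(\gamma\sigma)\to\Lambda/(\sigma+\beta)$ locally uniformly in $\operatorname{Re}\sigma>-\beta/2$.*

*(d) $\int|b-b_\infty|\,d(\mu-\delta\mu_0)\le\delta^2$.*

*(e) If no $\operatorname{Im}E_k(i\nu)$ has a real zero, then (4) holds. Suppose instead that each $\operatorname{Im}E_k(i\nu)$ vanishes only at $\nu=0$, to exactly second order. Then (4) holds for $\omega\notin J$, and for $\omega\ne k$ near $k$, the sign of $\operatorname{Im}G(i\omega)$ is that of $\operatorname{Im}E_k(i\nu)$, $\nu\neq0$.*

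*Proof.* For complex parameters $v_k,v_k'$ of modulus at most one, put
$$
\tilde E_k(\sigma)=E_k(\sigma)+\frac{v_k+v_k'\sigma}{(\sigma+2\beta)^2}.
$$
Let $e_k(t)=O(e^{-\beta t})$ be its inverse Laplace transform, and let $e_{-k}=\bar e_k$, with transform $\tilde E_{-k}$. For a large fixed $\Lambda$, the real density
$$
\gamma\Big(\Lambda e^{-\beta\gamma\tau}+\sum_{k\in\pm J}ik\,e_k(\gamma\tau)e^{ik\tau}\Big)
$$
lies between $0$ and $2\Lambda\gamma e^{-\beta\gamma\tau}$. Since $b\to b_\infty$, we can choose $\gamma\le\delta^2$ with
$$
\int_1^\infty|b-b_\infty|\,2\Lambda\gamma e^{-\beta\gamma\tau}d\tau\le\delta^2/2 .
$$

Let $\mu$ be $\delta\mu_0$ plus a Riemann sum for the density on a long interval $[1,\tau_{\max}]$. We use the same fine mesh for all parameter values, so $\mu$ is real-affine in the parameters. For a long enough interval and a fine enough mesh, (d) holds, $L=O(1)$ on $\operatorname{Re}s\ge-\beta\gamma/2$, and

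$$
L(s)=\delta L_0(s)+\frac{\Lambda\gamma}{s+\beta\gamma}+\sum_{k\in\pm J}ik\,\tilde E_k\Big(\frac{s-ik}\gamma\Big)+O(\gamma)\tag{5}
$$

on the part of this half-plane where $|s|\le1/\delta$. Here $L_0$ is the transform of $\mu_0$, and the omitted interval $[0,1]$ contributes $O(\gamma)$.

Divide (5) by $s$. Since $\sigma\tilde E_k(\sigma)$ is bounded, replacing $ik/s$ by $1$ costs $O(\gamma/|s|)$. Also $|s+\beta\gamma|\ge|s|$, and $\gamma/|s|^2\le\delta/|s|$ for $|s|\ge\delta$. For $|s|\ge1/\delta$, both $G$ and the sum of the $\tilde E_k$ are $O(\delta)$. This proves (a) with $\tilde E_k$ in place of $E_k$.

Consider the real-affine map
$$
(v_k,v_k')_{k\in J}\mapsto\big(G(ik)-E_k(0),\ \gamma G'(ik)-E_k'(0)\big)_{k\in J}.
$$
By the estimate just proved and Cauchy's inequality in $\sigma$, it differs by $O(\delta)$, on the unit polydisc, from a fixed invertible linear map. It therefore has a zero of size $O(\delta)$. This choice gives (a) and (b).

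For $|s|\le1/2$ the sum in (5) is $O(\gamma)$. The second term has positive real part, and $L_0(0)>0$. This gives (c).

For (e), property (c) gives $\operatorname{Im}G(i\omega)<0$ for $0<\omega\le r_0$. By (a), there is a fixed $R$ such that $|G(i\omega)|<1/K$ whenever $\omega\ge r_0$ and $\operatorname{dist}(\omega,J)\ge R\gamma$. On the remaining windows, $G(ik+i\gamma\nu)\to E_k(i\nu)$ in $C^2[-R,R]$, again by Cauchy's inequality. This settles the first case. In the second case, (b) preserves the double zero at $\nu=0$, and $C^2$ convergence preserves the sign elsewhere. ∎

## 4. Hopf bifurcation analysis

Let $V$ be a smooth vector field, with flow $\phi^t$, on a compact manifold $M$ without boundary. Write $S^1=\mathbb R/2\pi\mathbb Z$. The phase space of (1) is the space of continuous price histories.

**Theorem 1.** *Fix an algorithm and a price $p^*$ satisfying (H). For every $(M,V)$, $K>1$ and $\varepsilon>0$, there is a network with the following properties.*

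*(i) The equilibrium $p^*$ has gain margin $K$.*

*(ii) At $\eta=1$, equation (1) has an asymptotically stable invariant $C^1$ manifold, diffeomorphic to $S^1\times M$. It does not contain the equilibrium, and $|p-p^*|<\varepsilon$ on it.*

*(iii) For some $\Omega,T>0$, and all $t\in[0,1]$, the time-$Tt$ map on this manifold is within $C^1$ distance $\varepsilon$ of*
$$
(\theta,x)\mapsto\big(\theta+\Omega Tt,\ \phi^t(x)\big).
$$

### 4.1 The resonant normal form

Call a compact invariant $C^1$ manifold $\mathcal N$, without boundary, of a flow $\Phi^t$ *normally attracting* if there are $\lambda>\ell\ge0$ such that, for $t\ge0$,

- $D\Phi^t=O(e^{-\lambda t})$ on the normal (quotient) bundle, and
- $D\Phi^{-t}=O(e^{\ell t})$ on $T\mathcal N$.

We use the persistence theorem [16, 18]. It provides a neighborhood $U$ of $\mathcal N$ such that every map $C^1$-close to $\Phi^1$ has a normally attracting manifold $C^1$-close to $\mathcal N$. That manifold attracts $U$ and contains every invariant subset of $U$. The same holds for perturbations of the vector field.

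A vector field *simulates $(M,V)$ within $\varepsilon$* if it has a normally attracting manifold $\iota(M)$, where $\iota$ is a $C^1$ embedding, and $\iota^{-1}\Phi^t\iota$ is at $C^1$ distance less than $\varepsilon$ from $\phi^t$ for $0\le t\le1$. By persistence, this is a $C^1$-open property.

For a finite set $J$ of positive integers, consider the system on $\mathbb C^J$

$$
\dot u_k=-d_ku_k+c_kB_k(u),\qquad B_k(u)=\sum_{j+l=k}u_ju_l-2\sum_{j-l=k}u_j\bar u_l,\tag{6}
$$

where the sums run over ordered pairs in $J$. It commutes with the rotations $R_\theta u=(e^{ik\theta}u_k)_k$.

A simulation of $(S^1\times M,(0,V))$ is *equivariant* if $\iota(\theta,x)=R_\theta\iota(0,x)$ and $u_1$ is real and positive on $\iota(0,M)$. This property is open among vector fields commuting with the rotations. Indeed, the perturbed manifold is rotation invariant by uniqueness, and its transverse intersection with $\{u_1>0\}$ is $C^1$-close to $\iota(0,M)$.

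**Proposition 1.** *For every $(M,V)$ and $\varepsilon>0$, there are a finite set $J\ni1$, numbers $d_k>0$ and real numbers $c_k\ne0$ such that (6) simulates $(S^1\times M,(0,V))$ equivariantly within $\varepsilon$.*

The proof is in the Appendix. The restriction to positive $d_k$ and real $c_k$ is what allows a large gain margin.

### 4.2 Proof of Theorem 1

Take $J,c_k,d_k$ from Proposition 1. We first make the Nyquist curve touch $-1$ at each frequency in $J$, without crossing the real axis there. We then lift it off the axis.

**Step 1: the auxiliary measure.** By (H), $b$ is non-zero on some closed interval. Choose the unit of time so that this interval has length $2\pi$. This choice determines $\Omega$, which equals $1$ in the new unit.

Take $n=2\max J+1$ points $t_j$ in the interval, with spacing $2\pi/n$. By discrete Fourier inversion, the map
$$
\mathbb R^n\to\mathbb C^J,\qquad h\mapsto\Big(\sum_jh_je^{-ikt_j}\Big)_{k\in J}\tag{7}
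$$
is onto, and it annihilates constant vectors. Choose $h$ with image $(-ik)_k$. Add a constant so that every $h_j$ has the sign of $b$. Let $\mu_0$ have mass $h_j/b(t_j)$ at $t_j$. Then $\int be^{-ik\tau}d\mu_0=-ik$ for $k\in J$.

**Step 2: the multiple Hopf point.** Put
$$
\chi(\sigma)=\sigma+\frac\sigma{\sigma+1},\qquad E_k(\sigma)=\frac{2c_k}{i\chi(\sigma)-2c_k}.
$$
We have $\chi(0)=0$, and $\operatorname{Re}\chi>0$ on the rest of the closed right half-plane. Hence $E_k$ has no poles there. Moreover
$$
E_k(0)=-1,\qquad E_k'(0)=-\frac i{c_k},\qquad \operatorname{Im}E_k(i\nu)=\frac{-2c_k\nu^2}{(1+\nu^2)\,|i\chi(i\nu)-2c_k|^2}.
$$

Apply Lemma 2. With $\Delta(s)=s+L(s)$, property (b) gives
$$
\Delta(ik)=0,\qquad\Delta'(ik)=\frac k{\gamma c_k}.\tag{8}
$$
Let $L_2(s)=\int b(\tau)e^{-s\tau}d\mu$. By Step 1, property (d) and $L(ik)=-ik$,
$$
L_2(ik)=-ik\delta+b_\infty\big(-ik-\delta L_0(ik)\big)+O(\delta^2)=-ik\vartheta\,\big(1+O(\delta)\big),
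$$
where $\vartheta=b_\infty$ if $b_\infty\ne0$, and $\vartheta=\delta$ otherwise. Therefore
$$
-\frac{L_2(ik)}{\Delta'(ik)}=i\vartheta\gamma\,\tilde c_k,\qquad\tilde c_k=c_k+O(\delta).\tag{9}
$$

Fix $\delta$ so small that (6), with the complex coefficients $\tilde c_k$, still gives an equivariant simulation within $\varepsilon$. Denote its flow by $\Phi^t$ and its manifold by $\mathcal N$. From now on $\gamma$ and $\mu$ are fixed.

**Step 3: unfolding.** By (7), there is a real signed measure $\mu_1$ on the points $t_j$ whose transform satisfies $L_1(ik)=d_k\Delta'(ik)$. For small $\rho>0$, $\mu+\rho\mu_1$ is a delay measure.

The perturbation adds $\rho L_1(i\omega)/(i\omega)$ to $G(i\omega)$. At $\omega=k$, its imaginary part is $-\rho d_k/(\gamma c_k)$. By Lemma 2(e), $\operatorname{Im}G(i\omega)$ has this same sign for $\omega\ne k$ near $k$. So the perturbed curve is non-real on a fixed neighborhood of each $k$. Outside these neighborhoods, (4) persists as in Lemma 1. Thus $\mu+\rho\mu_1$ satisfies (4), which proves (i).

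Letting $\rho\to0$ shows that $\Delta$ has no zeros with positive real part. By Lemma 2(e) and (8), its imaginary zeros are exactly the simple zeros $\pm ik$, $k\in J$.

**Step 4: reduction.** We apply the center manifold theorem [19, 20], with the masses as parameters. It gives a local invariant manifold of any prescribed finite smoothness. Since there is no unstable spectrum, a small compact set that is asymptotically stable within this manifold is asymptotically stable for (2).

In spectral coordinates $z_k$, with $z_{-k}=\bar z_k$, the histories on the manifold are
$$
y(t+s)=\sum_{k\in\pm J}z_k(t)e^{iks}+O\big(|z|(|z|+\rho)\big).
$$
The reduced equation is
$$
\dot z_k=ikz_k-\frac1{\Delta'(ik)}\Big(\rho\sum_{j\in\pm J}L_1(ij)z_j+\sum_{j,l\in\pm J}L_2\big(i(j+l)\big)z_jz_l\Big)+O\big(|z|(|z|+\rho)^2\big).
$$

For $k\in J$, substitute $z_k=-i\rho\,\zeta_k/(\vartheta\gamma)$ and $\zeta=R_tu$. By (9) and the choice of $\mu_1$,
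$$
\dot u_k=\rho\big(-d_ku_k+\tilde c_kB_k(u)+N_k(t,u)\big)+O(\rho^2).
$$
Here $N_k$ is polynomial in $u,\bar u$, and is $2\pi$-periodic in $t$ with mean zero. The remainder is bounded in $C^1$ on bounded sets of $u$. The substitution $u\mapsto u-\rho\int_0^tN(t',u)\,dt'$ removes $N$ at order $\rho$. By Gronwall's inequality, the time-$t/\rho$ map in the coordinates $\zeta$ is, near $\mathcal N$,

$$
R_{t/\rho}\circ\big(\Phi^t+O_{C^1}(\rho)\big),\qquad0\le t\le1.\tag{10}
$$

Choose $T=1/\rho$ to be a large multiple of $2\pi$. The time-$T$ map is then $C^1$-close to $\Phi^1$, so it has a normally attracting manifold $\mathcal N_\rho$ close to $\mathcal N$. Each map (10) commutes with the time-$T$ map, and carries $\mathcal N_\rho$ to an invariant set close to $\mathcal N$. That set lies in $\mathcal N_\rho$ by the persistence theorem. Hence $\mathcal N_\rho$ is invariant under the flow.

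Formula (10) and equivariance give (iii). On $\mathcal N_\rho$ we have $z_1\neq0$ and $z=O(\rho)$, which gives (ii). All these conclusions survive small changes of the masses, so they hold for a network. ∎

### 4.3 Consequences

**Corollary 1.** *For each of the Proportionally fair, TCP fair and Delay dual algorithms, and for every $K>1$ and $n\geq1$, there are networks with gain margin $K$ of each of the following kinds:*

*(a) with at least $n$ orbitally asymptotically stable limit cycles;*

*(b) with an asymptotically stable compact invariant manifold on which every orbit has a positive Lyapunov exponent.*

*Proof.* For (a), let $V$ be a vector field on a circle with $n$ hyperbolic sinks. For small $\varepsilon$, the corresponding attracting circles in $S^1\times M$ persist, as in Step 4. They contain no equilibrium, so they are periodic orbits.

For (b), let $V$ generate an Anosov flow. An iterate of the model map in (iii), with $t=1$, has a strictly invariant expanding cone field. This property is $C^1$-open. ∎

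**Corollary 2.** *Suppose $\mathcal D(p,\tau)=w(\tau)\Psi(p)$. The following are equivalent.*

*(a) The function $g\Psi'$ is constant.*

*(b) In every network with a locally stable equilibrium, every solution with $0<p(t)<\infty$ for all $t$ converges to the equilibrium.*

*If (a) fails, then (H), and hence Theorem 1, holds at some $p^*$.*

*Proof.* Under (a), $f(y,\tau)=y$. Equation (2) is then linear, and (b) follows. Otherwise choose $p^*$ with $(g\Psi')'(p^*)\ne0$. Then $b$ is a non-zero constant, so Theorem 1 applies and (b) fails. ∎

For $\alpha$-fair demand and $g(p)=p^m$, condition (a) is $m=1+1/\alpha$. The link then updates the fair rate additively. The corollary says nothing about solutions of this linear scheme that reach zero rate.

## 5. Large amplitude limit cycles

The attractors of Theorem 1 lie close to the equilibrium. For the Fair dual, we now construct the large oscillations that the design recommendation in [1] aims to avoid. Below, $I_k$ denotes the modified Bessel function.

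**Theorem 2.** *Fix any Fair dual algorithm, and let $A>0$, $K>1$ and $\varepsilon>0$. There is a network with gain margin $K$ which, at $\eta=1$, has an orbitally exponentially stable periodic solution satisfying*
$$
\Big|\log\frac{x_r(t)}{x_r^*}-A\cos\omega t+\log I_0(A)\Big|<\varepsilon
$$
*for some $\omega>0$, all $t$ and all users $r$.*

*Proof.* We work with (3). Write $\langle\cdot\rangle$ for the mean over $S^1$, and $[\cdot]_k$ for the $k$th Fourier coefficient. For a real function $Y$ on $S^1$, let $F_k(Y)=[e^Y]_k/\langle e^Y\rangle$.

**Step 1: a stable two-mode model.** For $z\in\mathbb C^2$, put
$$
Y_z=2\operatorname{Re}\big(z_1e^{i\theta}+z_2e^{2i\theta}\big),\qquad H(z)=\log\langle e^{Y_z}\rangle .
$$
Then $F_k(Y_z)=\partial H/\partial\bar z_k$. At $z=(A/2,0)$ this equals $I_k(A)/I_0(A)>0$.

Take $z^*=(A/2,\,he^{i\pi/4})$, with $h>0$ small. At this point $F_2/z_2^*$ is non-real, and its real part tends to $+\infty$ as $h\to0$. Rotation invariance of $H$ gives $\sum_{k=1}^2k\operatorname{Im}(F_k\bar z_k)=0$, so $F_1/z_1^*$ is non-real too. Define real $q_k$ and $c_k\ne0$ by
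$$
F_k(Y_{z^*})/z_k^*=q_k-i/c_k .
$$
Then $z^*$ is a zero of the vector field
$$
X_k(z)=-z_k+ic_k\frac{\partial W}{\partial\bar z_k},\qquad W=H-q_1|z_1|^2-q_2|z_2|^2 .
$$

Let $Q$ be the real Hessian form of $W$ at $z^*$. As $h\to0$, its entry in the direction $\operatorname{Re}z_1$ tends to
$$
4A\,\frac d{dA}\frac{I_1(A)}{AI_0(A)}.
$$
This is negative, because the product formula for $I_0$ gives $I_1(A)/(AI_0(A))=\sum_n2/(A^2+j_n^2)$, where the $j_n$ are the positive zeros of the Bessel function of order zero. Since $q_2\to+\infty$ and the Hessian of $H$ stays bounded, we can fix $h$ so that $Q$ is negative definite on the three-dimensional space $\{\operatorname{Im}z_1=0\}$.

Write $DX(z^*)=-I+\mathsf H$. The matrix $\mathsf H$ is a skew-symmetric matrix times the matrix of $Q$, so $e^{t\mathsf H}$ preserves $Q$. Letting $t\to-\infty$ shows that $Q$ vanishes on the unstable subspace of $\mathsf H$. That subspace therefore has dimension at most one. Rotation invariance gives $\mathsf H$ the eigenvalue $1$, with eigenvector $(ikz_k^*)_k$. Consequently, $DX(z^*)$ has a simple eigenvalue $0$, and its other eigenvalues have real part at most $-1$.

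**Step 2: the delay measure.** Apply Lemma 2 with $J=\{1,2\}$, $\beta=1/2$, any $\mu_0$, and
$$
E_k(\sigma)=\frac{-ic_k}{\sigma+1+ic_kq_k}.
$$
Since $\operatorname{Im}E_k(i\nu)=-c_k/(1+(\nu+c_kq_k)^2)\ne0$, condition (4) holds for small $\delta$. Set $E_k=0$ for $|k|\ge3$.

**Step 3: existence.** Let $\omega=1+\gamma\nu$ with $|\nu|\le1$. Let $Y\in H^1(S^1)$ be real with mean zero, and put $\hat y=Y-\log\langle e^Y\rangle$. Then $\langle e^{\hat y}\rangle=1$, and $y(t)=\hat y(\omega t)$ solves (3) provided that

$$
[Y]_k+G(ik\omega)F_k(Y)=0\quad(k\ne0),\qquad\operatorname{Im}[Y]_1=0.\tag{11}
$$

The last equation only fixes the phase. Since $G(ik\omega)=O(1/|k|)$, system (11) is a compact perturbation of the identity in $(Y,\nu)$.

By Lemma 2(a), $G(ik\omega)\to E_k(ik\nu)$ as $\delta\to0$, uniformly in $k\neq0$ and $\nu$. The limiting system is equivalent to
$$
Y=Y_z,\qquad X_k(z)=ik\nu z_k\quad(k=1,2),\qquad\operatorname{Im}z_1=0 .
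$$
Its solution $(z^*,0)$ is non-degenerate, because the zero eigenvalue of $DX(z^*)$ is simple. Its Leray–Schauder index is thus $\pm1$. Hence (11) has solutions $(Y,\nu)$ tending to $(Y_{z^*},0)$ as $\delta\to0$. For small $h$ and $\delta$, they satisfy the stated estimate.

**Step 4: stability.** Every non-zero Floquet multiplier comes from a solution $e^{st}\zeta(\omega t)$ of the variational equation, with $\zeta\neq0$ of period $2\pi$ and $|\operatorname{Im}s|\le\omega/2$. Put $\zeta^\perp=\zeta-[\zeta]_0$ and $\Theta(s)=L(s)/(s+L(s))$. Since $\langle e^{\hat y}\rangle=1$, the equations for $\zeta$ are

$$
[\zeta]_k+G(s+ik\omega)\,[e^{\hat y}\zeta]_k=0\quad(k\ne0),\qquad[\zeta]_0+\Theta(s)\,[e^{\hat y}\zeta^\perp]_0=0.\tag{12}
$$

On the half-strip $\operatorname{Re}s\ge0$, $|\operatorname{Im}s|\le\omega/2$, the function $\Theta$ is bounded uniformly in $\delta$. To see this, take a large fixed $C_1$. For $|s|\ge C_1\delta$, Lemma 2(a) gives $|G|\le1/2$, so $|\Theta|\le1$. For $|s|\le C_1\delta$, Lemma 2(c) gives $|1-\Theta|\le C_1/r_0$.

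If also $|s|\ge R\gamma$, with $R$ large, then $\sup_{k\ne0}|G(s+ik\omega)|=O(1/R+\delta)$. In that case (12) gives
$$
\|\zeta^\perp\|_{L^2}\le O(1/R+\delta)\,\|\zeta^\perp\|_{L^2}.
$$
For a large fixed $R$ and small $\delta$, this forces $\zeta=0$.

It remains to treat $s=\gamma\sigma$ with $|\sigma|\le R$ and $\operatorname{Re}\sigma\ge-1/8$. There $\Theta\to1$ and $G(s+ik\omega)\to E_k(\sigma)$, uniformly in $\sigma$ and $k\ne0$. We can therefore eliminate $[\zeta]_0$, and then all $[\zeta]_k$ with $|k|\ge3$ by a Neumann series. What remains is a $4\times4$ matrix, analytic in $\sigma$. Its limit is $\sigma I-DX(z^*)$, written in the coordinates $z,\bar z$, with its rows divided by the non-vanishing factors $\sigma+1\pm ic_kq_k$.

By Step 1 and Hurwitz's theorem, the determinant has exactly one zero in this region, counted with multiplicity. That zero is $\sigma=0$, because $\dot y$ solves the variational equation. A second periodic solution, or a solution $t\,\zeta_0(\omega t)+\zeta_1(\omega t)$ with $\zeta_0\neq0$, would make the zero multiple. So the multiplier $1$ is algebraically simple, and all other multipliers lie inside the unit circle.

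Such an orbit is orbitally exponentially stable, and persists under small changes of the masses [19, Chapter 10]. Hence it occurs in a network. ∎

## 6. Contributions

We showed that the Proportionally fair, TCP fair and Delay dual algorithms can each approximate any smooth flow on a closed manifold, as the slow modulation of an attracting oscillation. This happens on one link, while the equilibrium has an arbitrarily large gain margin. The Fair dual algorithms can also sustain stable oscillations of arbitrarily large amplitude. Thus the implication from local to global stability, which holds for Wright's equation, fails with several delays by an unbounded factor in the gain.

For design, the advantage of Proportional fairness observed for two users in [1] does not extend to arbitrary populations. For separable demand, what matters is whether the price update is matched to the demand function, in the sense that $g\Psi'$ is constant.

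These are worst-case statements. The networks have widely spread delays, and we have no estimate of the number of users needed. Their Nyquist curves approach the negative real axis without crossing it, so the results concern gain margin and not phase margin. Their gain times mean delay is large, so they do not conflict with sufficient conditions that bound this product [1, 6]. Indeed, the theorems give a reason to impose such a bound even when the exact local stability threshold allows a much higher gain.

## Appendix

We prove Proposition 1. The set $J$ will have three parts. The modes in $\mathcal Z$ carry the target dynamics. The modes in $\mathcal P$ supply its coefficients. The modes in $\mathcal A$ form a self-sustained oscillation which drives $\mathcal P$. A *triad* is a relation $j+l=k$ among frequencies, with $j=l$ allowed. Each term of $B_k$ comes from a triad.

Consider real systems
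$$
\dot x=W(x)=e+\mathsf Ax+\mathsf Q(x),\tag{13}
$$
whose coordinates are partitioned into *blocks* of size one or three. The vector $e$ is arbitrary. The quadratic part $\mathsf Q$ vanishes on blocks of size one. On a block $(\xi_1,\xi_2,\xi_3)$ it equals
$$
(-2\xi_3\xi_2,\ -2\xi_3\xi_1,\ 2\xi_1\xi_2).
$$
The matrix $\mathsf A$ is arbitrary, except that it does not couple different members of the same block.

**Result I.** *Some system (13) simulates $(M,V)$ within $\varepsilon$.*

*Proof.* Embed $M$ in a Euclidean space with coordinates $x$. Extend $V$ to a tubular neighborhood with strong normal contraction, and approximate the extension in $C^1$ by a polynomial field $\Pi(x)$. By persistence, $\Pi$ simulates $(M,V)$ within $\varepsilon$.

For each monomial $\mathfrak m$ of degree between $2$ and $\deg\Pi$, choose a factorization $\mathfrak m=\mathfrak m_1\mathfrak m_2$ into monomials of lower degree. Introduce a block $(\xi_1,\xi_2,\xi_3)$ for $\mathfrak m$, and put $w_{\mathfrak m}=\xi_3/(2h)$, where $h>0$ is small. For monomials of degree at most one, put $w_{\mathfrak m}=\mathfrak m(x)$.

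In $\dot x=\Pi(x)$, replace each $\mathfrak m$ by $w_{\mathfrak m}$. For each block, impose
$$
\dot\xi_1=\frac{w_{\mathfrak m_1}-\xi_1}h-2\xi_3\xi_2,\qquad
\dot\xi_2=\frac{w_{\mathfrak m_2}-\xi_2}h-2\xi_3\xi_1,\qquad
\dot\xi_3=-\frac{\xi_3}h+2\xi_1\xi_2 .
$$
This system has the form (13). In the variables $(\xi_1,\xi_2,w_{\mathfrak m})$, the block equations read
$$
h\dot\xi_1=w_{\mathfrak m_1}-\xi_1+O(h^2),\qquad h\dot\xi_2=w_{\mathfrak m_2}-\xi_2+O(h^2),\qquad h\dot w_{\mathfrak m}=\xi_1\xi_2-w_{\mathfrak m}.
$$

At $h=0$, the fast equilibrium has $w_{\mathfrak m}=\mathfrak m(x)$. Ordered by degree, its Jacobian is triangular with diagonal entries $-1$. Fenichel's theorem [17] gives a slow manifold over any fixed ball, which attracts at a rate of order $1/h$. Its vector field tends to $\Pi$ in $C^1$. For small $h$, the result follows by persistence. ∎

We next label the coordinates of (13) by frequencies. Call the numbers $n_0 10^i$ *generators*, where the positive integer $n_0$ is chosen later. Use each generator at most once, as follows.

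- A block of size one is labeled by a generator.
- A block of size three is labeled by $j,\ l,\ j+l$, where $j$ and $l$ are generators.
- For each label $j$, one further generator $j^\circ$ is reserved.

Let $\mathcal Z$ be the set of labels. Let $\mathcal P$ consist of $2j$, $j^\circ$ and $j+j^\circ$ for $j\in\mathcal Z$, together with $j+l$ and $j-l$ for labels $j>l$ in different blocks.

A triad in $\mathcal Z\cup\mathcal P$ is a linear relation among the generators with coefficients of size at most $6$. It therefore holds only if it holds formally. In the same way, all the listed frequencies are distinct.

**Result II.** *There are $d>0$ and real numbers $P_p$, $p\in\mathcal P$, such that the system*
$$
\dot u_j=-du_j+B_j(u)\quad(j\in\mathcal Z),\qquad u_p\equiv P_p\quad(p\in\mathcal P),\tag{14}
$$
*with $B$ formed over $\mathcal Z\cup\mathcal P$, simulates $(M,V)$ within $\varepsilon$ in $\mathbb C^{\mathcal Z}$.*

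*Proof.* The real subspace $u=x\in\mathbb R^{\mathcal Z}$ is invariant. For any $d$, we can make (14) equal to (13) on it.

The triads inside $\mathcal Z$ are exactly the blocks of size three, and they produce $\mathsf Q$.

The triads with two members in $\mathcal Z$ produce linear terms. Including the damping, their coefficients are
$$
\mathsf A_{jj}=-d-2P_{2j},\qquad\mathsf A_{jl}=2(P_{j-l}-P_{j+l}),\qquad\mathsf A_{lj}=-2(P_{j-l}+P_{j+l}),
$$
for $j>l$ in different blocks. These equations can be solved for any admissible $\mathsf A$.

The remaining terms are constants. The frequencies $j^\circ$ and $j+j^\circ$ enter (14) only through the term $-2P_{j+j^\circ}P_{j^\circ}$ in $B_j$. We use this term to make the total constant equal to $e_j$.

Now write $u=x+iv$ and linearize in $v$ at $v=0$. For each triad, the derivative of $\operatorname{Im}B$ with respect to $v$ is minus the transpose of the derivative of $\operatorname{Re}B$ with respect to $x$. On the real subspace, $B=W(x)+dx$. Hence
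$$
\dot v=-\big(2d\,I+DW(x)^{\mathsf T}\big)v .
$$
Since $W$ does not depend on $d$, a large $d$ makes these directions contract as fast as we wish. The manifold of Result I is then normally attracting in $\mathbb C^{\mathcal Z}$. ∎

Delete from $\mathcal P$ the frequencies with $P_p=0$. Call a finite set of positive integers a *chain* if it can be listed as $1,2,3,\dots$ so that each later member is a sum or difference of two earlier members, possibly equal.

**Result III.** *For a suitable $n_0$, there is a chain $\mathcal A$, disjoint from $\mathcal Z\cup\mathcal P$, with the following property. The only triads meeting both $\mathcal A$ and $\mathcal Z\cup\mathcal P$ are relations $n_p+p=n_p'$, one for each $p\in\mathcal P$, with $n_p,n_p'\in\mathcal A$.*

*Proof.* Let $\mathcal A_0=\{3\}\cup\{2^i:i\ge0\}$. Only $O(\log^2X)$ integers in $[1,X]$ are sums or differences of two members of $\mathcal A_0$. So we can choose $n_0$, divisible by $5$, such that no member of $\mathcal Z\cup\mathcal P$ has this form.

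Let $S$ be a power of two larger than $4\max(\mathcal Z\cup\mathcal P)$. For each $p\in\mathcal P$, choose powers of two $S_1,\dots,S_p\ge S$. No power is used twice, for the same or for different $p$. Form the sequence
$$
S_1,\quad S_1+1,\quad S_1+S_2+1,\quad S_1+S_2+2,\quad\dots,\quad S_1+\dots+S_p+p .
$$
Continue it by subtracting $S_1,\dots,S_{p-1}$ in turn, ending at $S_p+p$. Let $\mathcal A$ consist of these sequences, the number $3$, and all powers of two up to the largest one used. This is a chain.

The members of $\mathcal A$ below $S$ lie in $\mathcal A_0$, so they are not divisible by $5$. This proves disjointness. It also excludes triads with exactly one member in $\mathcal A$.

Suppose that $k=n\pm n'$, with $k\in\mathcal Z\cup\mathcal P$ and $n,n'\in\mathcal A$. By the choice of $n_0$, the numbers $n,n'$ are not both below $S$. Thus $k=n-n'$. All remainders of members of $\mathcal A$ modulo $S$ lie in $[0,S/2]$, and $k<S/4$. So $n$ and $n'$ have the same non-zero quotient on division by $S$.

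By uniqueness of binary expansions, either they differ by $1$, or they are the pair $S_p+p,\ S_p$ for some $p$. The first case is impossible, since $5$ divides $k$. The second is the required triad. ∎

**Result IV.** *For every chain $\mathcal A$, there are $d_k>0$ and real $c_k\ne0$ such that (6), over $\mathcal A$, has a real equilibrium $u^*$ with all entries non-zero and $u_1^*>0$. Its linearization has a simple zero eigenvalue, and all other eigenvalues have negative real part.*

*Proof.* A real vector $u^*$ with all $B_k(u^*)\ne0$ is an equilibrium if we set
$$
c_k=d_ku_k^*/B_k(u^*).\tag{15}
$$
Rotation invariance always supplies a zero eigenvalue. So, with (15) imposed, the spectral condition is open in $u^*$.

For $\mathcal A=\{1,2,3\}$, take $u^*=(1,1,-2/3)$ and $d_1=d_2=1$. The system is
$$
\dot u_1=-u_1+3(u_2\bar u_1+u_3\bar u_2),\quad
\dot u_2=-u_2+\tfrac37(u_1^2-2u_3\bar u_1),\quad
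\dot u_3=-d_3\big(u_3+\tfrac23u_1u_2\big).
$$
As $d_3\to\infty$, two eigenvalues have real parts tending to $-\infty$. The other four tend to those obtained by substituting $u_3=-\frac23u_1u_2$. On real and imaginary parts, the resulting Jacobians are
$$
\begin{pmatrix}0&-1\\2&-3/7\end{pmatrix},\qquad\begin{pmatrix}-6&3\\6/7&-3/7\end{pmatrix}.
$$
The first has negative trace and positive determinant. The second has eigenvalues $0$ and $-45/7$. Thus a large $d_3$ works.

Now add the next member $k$ of the chain, with $d_k=1$. At $u_k=0$, the function $B_k$ is a non-zero polynomial in the earlier real coordinates. Perturb $u^*$ slightly so that it does not vanish. For $u_k^*=0$, formula (15) gives $c_k=0$, and the enlarged Jacobian is block triangular with new block $-I$. The spectral condition therefore holds for small $u_k^*\ne0$. Induction completes the proof. ∎

*Proof of Proposition 1.* Let $J=\mathcal A\cup\mathcal P\cup\mathcal Z$. Let $X^{\mathcal A}$ be the vector field of Result IV, and write $u$ for the coordinates in $\mathcal A$. With $\Gamma$ large and $\varrho>0$ small, choose the coefficients as follows.

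- On $\mathcal A$, multiply the $c_k$ and $d_k$ of Result IV by $\Gamma$.
- On $\mathcal P$, take $d_p=\Gamma$ and $c_p=-\varrho\,\Gamma P_p/(2u^*_{n_p'}u^*_{n_p})$.
- On $\mathcal Z$, take $d_j=d$ and $c_j=1/\varrho$.

All $d_k$ are positive, and all $c_k$ are real and non-zero. Put $u_k=\varrho U_k$ for $k\in\mathcal P\cup\mathcal Z$. By Result III, system (6) becomes

$$
\begin{aligned}
\dot u&=\Gamma X^{\mathcal A}(u)+O(\varrho),\\
\dot U_p&=-\Gamma\Big(U_p-P_p\,\frac{u_{n_p'}\bar u_{n_p}}{u^*_{n_p'}u^*_{n_p}}\Big)+O(\varrho^2),&&p\in\mathcal P,\\
\dot U_j&=-dU_j+B_j(U),&&j\in\mathcal Z .
\end{aligned}
$$

This vector field is polynomial in $\varrho$ and commutes with the rotations.

Let $\iota(M)$ be the manifold of Result II. At $\varrho=0$, the rotations of $\{u^*\}\times\{P\}\times\iota(M)$ form an invariant manifold. Since $u_1^*>0$, it is an equivariantly embedded copy of $S^1\times M$. The flow on it fixes $\theta$, and acts on $M$ as in Result II.

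The linearized flow on its normal bundle is block triangular, with three diagonal blocks. The first is the linearization of $\Gamma X^{\mathcal A}$ modulo rotation. The second is $-\Gamma I$ on $\mathbb C^{\mathcal P}$. The third is the normal linearization of (14). The tangential rates do not depend on $\Gamma$, so the manifold is normally attracting for large $\Gamma$.

We thus have an equivariant simulation within $\varepsilon$ at $\varrho=0$. It persists for small $\varrho>0$. Undoing the scaling proves the proposition. ∎
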